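# Linear Speed-up with Markovian Data Can Require Factorially Many Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), the error that remains after many rounds is expected to be inversely proportional to the number of clients $M$. Huynh, Egan, Neglia and Gorce proved a bound of this form for Markovian data streams and non-convex losses, but its constant is exponential in $M$. We determine the worst-case dependence on $M$ for Minibatch SGD with smooth sample losses. It is governed by a single number $\kappa\approx\gamma L\tau/K$, formed from the step size, smoothness, mixing time and buffer size. Collaboration brings almost nothing until $M=\kappa^{(1+o(1))\kappa}$, and the $1/M$ rate starts at $M=\kappa^{(2+o(1))\kappa}$. The lower bound is a fixed problem of dimension $\mathcal O(M\log M)$, with identical client objectives, on which no iterate is ever approximately stationary. It is matched by a stability analysis. As a consequence, once $M$ exceeds $\sigma^2/\epsilon^2$, the mixing-time term in the sample complexity of optimally tuned Minibatch SGD decreases only as $\log\log M/\log M$.

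## 1 Introduction

A client that learns from a data stream stores a few recent samples, and these are usually dependent. Huynh et al. [1] model the streams of $M$ clients as independent Markov chains. For Minibatch SGD with $K$ samples per round and any step size $\gamma\le 1/L$, they prove

$$
\mathbb E\|\nabla F(\hat w_T)\|^2=\mathcal O\Big(\frac{\Delta_0}{\gamma T}+\frac{C_\infty\sigma^2}{\nu_{ps}MK}\Big),\tag{1}
$$

with similar bounds for Local SGD and Local SGD with momentum. Here $\nu_{ps}$ is a spectral gap and $C_\infty$ bounds the transition density of the joint chain of all clients. They interpret the factor $1/M$ as a linear speed-up. This suggests that a small buffer can be compensated by proportionally more clients, at the same step size.

However, $C_\infty$ is the product of the density bounds of the individual clients. For clients that share a non-i.i.d. kernel it is exponential in $M$, so (1) eventually worsens as clients are added. This leaves a basic question open: *how many clients does it take to make up for a buffer that is shorter than the mixing time?*

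We answer it for smooth sample losses. If every client mixes on the time scale $\tau$, the relevant quantity is

$$
\kappa:=\frac{\tau}{K}\log(1+\gamma L).\tag{2}
$$

During one mixing time, a perturbation of the iterate can grow by the factor $e^\kappa$. Our contributions are the following.

(i) *A problem on which collaboration fails.* For $M\le e^{\kappa}$ and large $\kappa$, we construct a problem on which every iterate has gradient norm $\Omega(\sigma)$, on every sample path. For $M$ up to $\kappa^{(1-o(1))\kappa}$, the gradient norm stays $\Omega(\sigma/\kappa)$. The problem satisfies all the assumptions of [1].

(ii) *A matching upper bound.* Together, the two bounds give the following worst-case error floor for $M=\kappa^{\alpha\kappa}$ and $\kappa\to\infty$.

| Number of clients | Error floor divided by $\sigma^2$ |
|---|---|
| $0<\alpha\le1$ | $M^{-o(1)}$ |
| $1\le\alpha\le2$ | $M^{-2+2/\alpha+o(1)}$ |
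| $\alpha>2$ | $\Theta(1/M)$ |

Thus the coefficient of $\sigma^2/M$ can be made independent of $M$, and its best value is $\kappa^{(1+o(1))\kappa}$.

(iii) *Sample complexity with many clients.* For $M\gtrsim\sigma^2/\epsilon^2$, and under the conditions of Corollary 4.5, the best tuning of Minibatch SGD uses
$$\Theta\Big(\frac{L\Delta}{\epsilon^2}\Big(1+\tau\,\frac{\log\log M}{\log M}\Big)\Big)$$
samples per client.

## 2 Related Works

Centralized analyses of SGD with Markovian data control the dependence by comparing the iterate with a delayed one [2, 3], or by using batches as long as the mixing time [4]. Lower bounds showing that the mixing time is unavoidable appear in [2, 3, 4] and, under the Polyak–Łojasiewicz condition, in [5]. The bias of constant-step stochastic approximation is computed for small step sizes in [6, 7].

In the federated setting, linear speed-up is known for contractive or linear problems, using small step sizes or sub-sampling [8, 9, 10]. In our notation these analyses concern $\kappa=\mathcal O(1)$. The generalization gap of streaming FL is studied in [11]. The closest work is [1], whose theorems place no restriction on $\kappa$. To our knowledge, neither the threshold in $M$ nor a $1/M$ floor for large $\kappa$ was known for non-convex losses.

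Our upper bound uses algorithmic stability [12]. We take the perturbation estimate from Hardt, Recht and Singer [13] and adapt the second-moment argument of Feldman and Vondrák [14].

Our lower bound is related to constructions in which gradient methods overfit a fixed sample [15], especially those that encode the sample in the iterate and decode it later [16, 17]. Here the samples keep changing, so the encoding must be amplified before it becomes obsolete, and it must be renewed forever. The resulting cycle resembles that of Maxwell's demon [18]. We also use a signed version of the winning streak chain [19] and Fourier features [20].

## 3 Problem Setup

### 3.1 Streaming Federated Learning

Client $m\in[M]$ observes a Markov chain $(x^m_n)_{n\ge0}$ with kernel $P_m$ and stationary distribution $\pi_m$. The objectives are
$$F_m(w)=\mathbb E_{x\sim\pi_m}f_m(w;x),\qquad F=\frac1M\sum_mF_m,\qquad w\in\mathbb R^d.$$
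From a deterministic $w_0$, Minibatch SGD performs

$$
w_{t+1}=w_t-\gamma g_t,\qquad g_t=\frac1{MK}\sum_{m=1}^M\sum_{k=0}^{K-1}\nabla f_m(w_t;x^m_{Kt+k}).
$$

Its output $\hat w_T$ is uniform on $w_0,\dots,w_{T-1}$.

### 3.2 Markovian Data Streams

**Assumption 3.1.** The $M$ chains are independent. There are $A\ge1$ and $\tau>0$ such that $\|P_m^n(x,\cdot)-\pi_m\|_{\rm TV}\le Ae^{-n/\tau}$ for all $m$, $x$ and $n\geq1$.

The mixing condition concerns one client at a time. Let $C_m=\sup_x\|dP_m(x,\cdot)/d\pi_m\|_\infty$, so that $C_\infty=\prod_mC_m$. Whenever the right side of (1) is finite, Assumption 3.1 holds with $A=2\max_m\sqrt{C_m}$ and $\tau=2/\nu_{ps}$ (Lemma A.1).

## 4 Convergence Analysis

### 4.1 Assumptions

**Assumption 4.1.** For all $m$ and $x$, the map $\nabla f_m(\cdot;x)$ is $L$-Lipschitz and $\|\nabla f_m(w;x)-\nabla F_m(w)\|\le\sigma$ for all $w$. Moreover, $\Delta_0:=F(w_0)-\inf F<\infty$.

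These are the conditions on the losses used for the class $\mathcal F_2$ in [1]. An *instance* is a problem satisfying Assumptions 3.1 and 4.1. Throughout, $0<\gamma\le1/L$, $\kappa$ is given by (2), and $\mathcal O,\Omega,\Theta$ hide absolute constants.

For fixed $L,\sigma,\tau,M,K,\gamma$, the *error floor* is

$$
\mathcal E:=\sup\ \limsup_{T\to\infty}\ \mathbb E\|\nabla F(\hat w_T)\|^2,
$$

where the supremum is over instances with $A=1$, in any finite dimension.

### 4.2 Lower Bound

**Theorem 4.2.** There is an absolute constant $c_0>0$ with the following property. Suppose that $r\ge3$ and

$$
r\log r\le c_0\kappa,\qquad M\le r^{2\kappa},\qquad 0<\epsilon\le\frac{c_0\,\sigma}{r\log r+Mr^{-\kappa}}.
$$

Then there is an instance with $A=1$, a common finite-state kernel, $F_1=\dots=F_M$, $d=\mathcal O(M\log 2M)$ and $\Delta_0=\mathcal O(\kappa\epsilon^2\log r/L)$, on which

$$
\|\nabla F(w_t)\|\ge\epsilon\qquad\text{for all }t\ge0.
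$$

This holds for all initial states and all possible paths of the chains.

The proof is in Appendix B. The mechanism is as follows. Each client carries a slowly changing sign, which leaves a trace of relative size $1/M$ in the iterate. The objective maps these traces to a single vector and amplifies it along a direction of negative curvature. For $M=r^\kappa$, this takes about $\tau\log r$ samples, after which a correlation of order $1/r$ with the current signs remains. Every sample loss can now read its client's earlier sign from the iterate. The losses use this to carry the iterate uphill, which pays for the next cycle.

### 4.3 Upper Bound

**Theorem 4.3.** Let $\kappa\ge2$, $r\ge4A$ and $J=\lceil(\tau/K)\log r\rceil$. On every instance,

$$
\mathbb E\|\nabla F(\hat w_T)\|^2=\mathcal O\Big(\frac{\Delta_0}{\gamma T}+\frac{J\sigma^2}{T}+\frac{\sigma^2}M+\frac{r^{2\kappa}\sigma^2}{M^2}+\frac{A^2\sigma^2}{r^2}\Big).
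$$

If $r\ge64A\kappa\log r$, the last term can be dropped. If the streams are stationary, the second term can be dropped.

The proof is in Appendix C. It needs no bound on heterogeneity. The case $\kappa<2$ is covered by increasing $\tau$. The last term disappears because the bias caused by old samples is proportional to the distance that the iterate has travelled, and can be absorbed in the descent inequality.

### 4.4 Error Floor and Sample Complexity

**Corollary 4.4.** There are $r_-=\Theta(\kappa/\log\kappa)$ and $r_+=\Theta(\kappa\log\kappa)$ such that the following holds whenever $\kappa$ exceeds an absolute constant.

(a) If $M\le r_-^\kappa$, then
$$
\Omega\Big(\frac{M^{-2/\kappa}}{(1+\kappa^{-1}\log M)^2}\Big)\le\frac{\mathcal E}{\sigma^2}\le\mathcal O\big(M^{-2/\kappa}\big).
$$

(b) If $M\ge r_-^\kappa$, then
$$
\Omega\Big(\frac1M+\frac{(r_-/2)^{2\kappa}}{M^2}\Big)\le\frac{\mathcal E}{\sigma^2}\le\mathcal O\Big(\frac1M+\frac{r_+^{2\kappa}}{M^2}\Big).
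$$

In particular, $\sup_M M\mathcal E/\sigma^2=\kappa^{(1+o(1))\kappa}$ as $\kappa\to\infty$, uniformly in $K$ and $\gamma$.

We next allow the algorithm to be tuned. Let $N^*$ be the least value of $KT$, over $K$, $T$ and $\gamma\le1/L$, for which $\mathbb E\|\nabla F(\hat w_T)\|^2\le\epsilon^2$ on every instance with $A=1$, stationary streams and $\Delta_0\le\Delta$.

**Corollary 4.5.** There is an absolute constant $C$ such that, if $M\geq3$, $C/\sqrt M\le\epsilon/\sigma\le1/\log M$ and $L\Delta\ge C\epsilon^2\log M$, then

$$
N^*=\Theta\Big(\frac{L\Delta}{\epsilon^2}\Big(1+\tau\,\frac{\log\log M}{\log M}\Big)\Big).
$$

Both corollaries are proved in Appendix D.

### 4.5 Discussion

**Impact of the Number of Clients:** A linear speed-up would remove the cost of mixing at $M\approx\tau\sigma^2/\epsilon^2$. In the range of Corollary 4.5, Minibatch SGD needs $\tau^{\Theta(\tau)}$ clients to do so.

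**Impact on Local Methods:** For $K=1$, Local SGD coincides with Minibatch SGD. So does the momentum variant of [1] with $\beta=1$. Our instance has no heterogeneity, so it belongs to all three problem classes of [1].

Take $K=1$, $\gamma L=\kappa^{-3}$ and $M=\lfloor r_-^\kappa\rfloor$, so that $\tau=\Theta(\kappa^4)$. The error is $\Omega(\sigma^2/\kappa^2)$, whereas the drift term in the Local SGD bound of [1] is $\mathcal O(\sigma^2/\kappa^3)$. Our chain has $1/\nu_{ps}=\mathcal O(\tau)$ and $C_m=\mathcal O(\tau\kappa)$ (Lemmas A.1 and B.2). Hence in none of Theorems 4.5, 4.7 and 4.9 of [1] can $C_\infty$ be replaced by a polynomial in $\max_mC_m$, $1/\nu_{ps}$ and $\log M$.

**Impact of Dimension:** In dimension $d$, the floor is $\mathcal O(\sigma^2d\kappa\log M/M)$ (Proposition C.2). At $\kappa=\log M$, an error of order $\sigma^2$ therefore requires $d=\Omega(M/\log^2M)$. The dimension in Theorem 4.2 is thus optimal up to logarithmic factors.

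## 5 Conclusion

With smooth sample losses, enough clients always compensate for a short buffer, whatever the dimension and heterogeneity. In the worst case, the number required is factorial in $\gamma L\tau/K$. Below that number, the iterates can keep overfitting the recent past of all the streams at once.

## References

[1] T.-K. Huynh, M. Egan, G. Neglia, J.-M. Gorce. Streaming federated learning with Markovian data. NeurIPS, 2025. arXiv:2503.18807.

[2] J. Duchi, A. Agarwal, M. Johansson, M. Jordan. Ergodic mirror descent. SIAM J. Optim., 2012.

[3] M. Even. Stochastic gradient descent under Markovian sampling schemes. ICML, 2023.

[4] A. Beznosikov, S. Samsonov, M. Sheshukova, A. Gasnikov, A. Naumov, E. Moulines. First order methods with Markovian noise: from acceleration to variational inequalities. NeurIPS, 2023.

[5] D. Sarkar, A. Chakrabartty, V. Aggarwal. High-probability PL-SGD with Markovian noise: optimal mixing and tail dependence. arXiv:2606.26316, 2026.

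[6] D. Huo, Y. Chen, Q. Xie. Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. SIGMETRICS, 2023.

[7] S. Allmeier, N. Gast. Computing the bias of constant-step stochastic approximation with Markovian noise. arXiv:2405.14285, 2024.

[8] S. Khodadadian, P. Sharma, G. Joshi, S. T. Maguluri. Federated reinforcement learning: linear speedup under Markovian sampling. ICML, 2022.

[9] P. Mangold et al. SCAFFLSA: taming heterogeneity in federated linear stochastic approximation and TD learning. NeurIPS, 2024.

[10] F. Zhu, A. Mitra, R. W. Heath. Achieving tighter finite-time rates for heterogeneous federated stochastic approximation under Markovian sampling. arXiv:2504.11645, 2025.

[11] M. Kavian, M. Sefidgaran, Y. Attia El Hili, M. Tiomoko, A. Zaidi. On the generalization gap of streaming federated learning with Markovian data. arXiv:2610.38686, 2026.

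[12] O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.

[13] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. ICML, 2016.

[14] V. Feldman, J. Vondrák. Generalization bounds for uniformly stable algorithms. NeurIPS, 2018.

[15] I. Amir, Y. Carmon, T. Koren, R. Livni. Never go full batch (in stochastic convex optimization). NeurIPS, 2021.

[16] M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. ALT, 2025.

[17] R. Livni. The sample complexity of gradient descent in stochastic convex optimization. arXiv:2404.04931, 2024.

[18] C. H. Bennett. The thermodynamics of computation: a review. Int. J. Theor. Phys., 1982.

[19] D. Levin, Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.

[20] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.

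[21] J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. Israel J. Math., 1986.

[22] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[23] D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. Electron. J. Probab., 2015.

---

# Appendix

## A Preliminaries

We use two published results whose constants do not depend on the dimension.

**Fact 1** (Lasry–Lions regularization [21]). For every $\delta>0$, every bounded 1-Lipschitz function on a Hilbert space is within uniform distance $\delta$ of a 1-Lipschitz differentiable function whose gradient is $\mathcal O(1/\delta)$-Lipschitz.

**Fact 2** (matrix deviation inequality [22, Theorem 9.1.1]). Let $\Gamma$ be a $d'\times N$ matrix with independent $\mathcal N(0,1/d')$ entries, let $g\sim\mathcal N(0,I_N)$, and let $\mathcal U\subset\mathbb R^N$ be bounded. Then
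$$\mathbb E\sup_{x\in\mathcal U}\big|\|\Gamma x\|-\|x\|\big|=\mathcal O\Big(\frac1{\sqrt{d'}}\,\mathbb E\sup_{x\in\mathcal U}|\langle g,x\rangle|\Big).$$

Let $P=\bigotimes_mP_m$ and $\pi=\bigotimes_m\pi_m$. The pseudo spectral gap [23] is $\nu_{ps}=\max_{k\ge1}(1-\|P^k-\pi\|^2)/k$, where the norm is the operator norm on $L^2(\pi)$.

**Lemma A.1.** If $\nu_{ps}>0$ and $C_\infty<\infty$, then Assumption 3.1 holds with $A=2\max_m\sqrt{C_m}$ and $\tau=2/\nu_{ps}$. Conversely, Assumption 3.1 with $A=1$ implies $1/\nu_{ps}\le2\lceil3\tau\rceil$.

*Proof.* The tensor product structure gives $\|P^k-\pi\|=\max_m\|P_m^k-\pi_m\|$. If $k$ attains $\nu_{ps}$, then $\|P^k-\pi\|^2\le e^{-k\nu_{ps}}$ and $k\nu_{ps}\le1$. Submultiplicativity gives $\|P_m^{n-1}-\pi_m\|\le e^{1-n\nu_{ps}/2}$. The density of $P_m(x,\cdot)$ has $L^2(\pi_m)$ norm at most $\sqrt{C_m}$. Hence $\|P_m^n(x,\cdot)-\pi_m\|_{\rm TV}\le\frac12\sqrt{C_m}\,e^{1-n\nu_{ps}/2}$.

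Conversely, $P_m^k-\pi_m$ has norm at most $2$ on $L^1$ and at most $2e^{-k/\tau}$ on $L^\infty$. By interpolation, its squared norm on $L^2$ is at most $4e^{-k/\tau}$. Take $k=\lceil3\tau\rceil$. ∎

## B Proof of the Lower Bound

### B.1 Rescaling and the Markov Chain

Put $h=\gamma L/\kappa\le1/\kappa$, so that $K/\tau=\log(1+h\kappa)/\kappa$. We construct losses with

- $\kappa$-Lipschitz gradients,
- noise $\mathcal O(r\log r+Mr^{-\kappa})$, and
- initial gap $\mathcal O(\log r)$,

on which Minibatch SGD with step size $h$ and $w_0=0$ always has $\|\nabla F(w_t)\|\ge1/2$. Theorem 4.2 then follows by passing to the losses
$$w\mapsto\frac{4\kappa\epsilon^2}{L}\,f_m\Big(\frac{Lw}{2\kappa\epsilon};x\Big).$$
This multiplies gradients by $2\epsilon$, makes them $L$-Lipschitz, and turns the step size $h$ into $\gamma$.

A state is a pair $(a,i)\in\{\pm1\}\times\{0,\dots,s\}$, consisting of a *sign* and an *age*. The integer $s$ is chosen below. Let $\lambda=e^{-1/\tau}$. With probability $\lambda$, the chain moves to $(a,\min\{i+1,s\})$. Otherwise it *renews*, moving to $(a',0)$ with $a'$ uniform.

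Two copies with common renewals coincide from the first renewal on, so Assumption 3.1 holds with $A=1$. Under the stationary distribution, the sign is uniform and independent of the age. Age $i<s$ has probability $(1-\lambda)\lambda^i$, and age $s$ has probability $p:=\lambda^s$.

### B.2 Encoding and Decoding

Fix two smooth non-decreasing functions. The function $\psi$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The function $\chi$ is odd, with $\chi(t)=t$ for $|t|\le1/2$ and $\chi(t)=1$ for $t\ge2$.

**Lemma B.1.** There are $d'=\mathcal O(M\log2M)$, a smooth map $\Phi$ from $\mathbb R^M$ to the unit sphere of $\mathbb R^{d'}$, and functions $D_1,\dots,D_M:\mathbb R^{d'}\to[-1,1]$ such that:

1. The first two derivatives of $\Phi$ are $\mathcal O(1)$ in operator norm, and $\partial_m\Phi(v)=0$ when $|v_m|\ge1/2$.
2. Each $\nabla D_m$ is bounded by $\mathcal O(1)$ and is $\mathcal O(1)$-Lipschitz, and $D_m(y)=0$ for $\|y\|\ge3$.
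3. If $a\in\{\pm1\}$, $av_m\ge1/2$, $1\le\|y\|\le2$ and $\big\|y/\|y\|-\Phi(v)\big\|\le1/10$, then $D_m(y)=a$ and $\nabla D_m(y)=0$.

*Proof.* Let $Z$ be uniform on $\{\pm1\}^M$. For $\theta\in\mathbb R^M$, regard $\Psi(\theta)=e^{\mathrm i\langle Z,\theta\rangle}$ as a unit vector in $L^2(\{\pm1\}^M;\mathbb C)$, viewed as a real Euclidean space. Then
$$\langle\Psi(\theta),\Psi(\theta')\rangle=\prod_m\cos(\theta_m-\theta_m').$$
For $k\le3$ and unit vectors $e_1,\dots,e_k$, the Hölder and Khintchine inequalities give
$$\|\Psi^{(k)}(\theta)[e_1,\dots,e_k]\|^2=\mathbb E\prod_j\langle Z,e_j\rangle^2\le15.$$

Let $\mathcal T$ consist of all vectors $\Psi(\theta)$, $\Psi'(\theta)[e]$ and $\Psi''(\theta)[e,e]$ with $\theta\in[-\frac\pi4,\frac\pi4]^M$ and $\|e\|\le1$. These vectors are bounded and Lipschitz in $(\theta,e)$, with absolute constants. So $\mathcal T$ has diameter $\mathcal O(1)$ and, for $\delta\le1$, its $\delta$-covering number is at most $(\mathcal O(\sqrt M/\delta))^{2M}$. It also contains $0$.

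By Dudley's inequality, $\mathbb E\sup_{x\in\mathcal T-\mathcal T}|\langle g,x\rangle|=\mathcal O(\sqrt{M\log2M})$. Fact 2 therefore gives a matrix $\Gamma$ with $d'=\mathcal O(M\log2M)$ rows that changes every norm in $\mathcal T-\mathcal T\supset\mathcal T$ by at most $1/10$. Define
$$\theta_m(v)=\frac\pi4\chi(4v_m),\qquad\Phi(v)=\frac{\Gamma\Psi(\theta(v))}{\|\Gamma\Psi(\theta(v))\|}.$$
The denominator is at least $9/10$, so property 1 follows from the chain rule.

Let $Y_{m,a}$ be the set of $y$ satisfying the hypotheses of property 3 for some $v$. If $v_m\ge1/2$ and $v'_m\le-1/2$, then $\Psi(\theta(v))$ and $\Psi(\theta(v'))$ are orthogonal. Hence $\|\Phi(v)-\Phi(v')\|\ge\sqrt2-3/10$. Since projection onto the unit ball is 1-Lipschitz, the distance between $Y_{m,1}$ and $Y_{m,-1}$ is at least $\sqrt2-1/2>1/2$.

Let $\varphi_{m,a}$ approximate $\min\{1,\operatorname{dist}(\cdot,Y_{m,a})\}$ as in Fact 1, with $\delta=1/10$. The function $\psi(2-5\varphi_{m,a})$ equals $1$ on $Y_{m,a}$ and vanishes at distance $1/2$ or more from it. Set
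$$D_m=\psi(2-5\varphi_{m,1})-\psi(2-5\varphi_{m,-1}).$$
This satisfies property 2 and equals $a$ on $Y_{m,a}$. Its gradient vanishes there because $a$ is an extreme value. ∎

### B.3 The Losses

We choose absolute constants in the following order: $b\le1/10$ small, $B$ large, and $c_0$ small. Since $\kappa\ge1/c_0$, we may assume that $\kappa\ge2B$ and that $h$ is as small as needed. Set

$$
\rho=br^{-\kappa},\qquad\mu=\kappa-B,\qquad n_0=\Big\lceil\frac{\log(B/\rho)}{\log(1+h\mu)}\Big\rceil,
$$
$$
n_1=n_0+\Big\lceil\frac4{bh}\Big\rceil,\qquad s=K\Big(n_1+\Big\lceil\frac{40}h\Big\rceil\Big).
$$

The hypothesis $M\le r^{2\kappa}$ gives $M\rho^2\le b^2$. The variable is
$$w=(c,z,u,v,y)\in\mathbb R\times\mathbb R\times\mathbb R^M\times\mathbb R^M\times\mathbb R^{d'},$$
and we call $c$ the *clock*. Split $[0,\ell)$, where $\ell=2hn_1+24$, into six consecutive intervals, closed on the left and open on the right.

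| Interval | $I_1$ | $I_2$ | $I_3$ | $I_4$ | $I_5$ | $I_6$ |
|---|---|---|---|---|---|---|
| Phase | erase | write | encode | amplify | climb | release |
| Length | $hn_1+3$ | $9$ | $4$ | $hn_1+3$ | $3$ | $2$ |

For $j\le5$ and $I_j=[\alpha,\alpha')$, let $\omega_j(c)=\psi(c-\alpha)\psi(\alpha'-c)$. This function vanishes outside $I_j$ and equals $1$ on the *plateau* $[\alpha+1,\alpha'-1]$. On $[0,\ell)$, also define
$$\Lambda(c)=\ell\,\psi(c-\ell+4),\qquad H(c)=\Lambda(c)-\ell\,\psi(c-\ell+1).$$
Both rise from $0$ to $\ell$ on the plateau of $I_5$, and $H$ returns to $0$ on the second half of $I_6$. Extend $\omega_j$ and $H$ with period $\ell$, and extend $\Lambda$ by $\Lambda(c+\ell)=\Lambda(c)+\ell$. From now on, the intervals are understood modulo $\ell$.

For $k\in\{2,5\}$, let
$$
V_k(y)=\int_0^{\|y\|}\min\{\mu\eta,\ b,\ b(k-\eta)_+\}\,d\eta,\qquad Q(v,y)=\frac{\langle\Phi(v),y\rangle}{\sqrt{1+\|y\|^2}}.
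$$
The losses are built from
$$
\begin{aligned}
G(w)={}&-c+\tfrac12\|u\|^2+\omega_1(c)V_5(y)+8\rho^2\omega_2(c)\sum_m\chi\Big(\frac{u_m-v_m}{4\rho}\Big)^2\\
&-\rho^2\omega_3(c)\,Q\Big(\frac v\rho,\frac y\rho\Big)-\omega_4(c)V_2(y),\\[4pt]
R_m(w;a)={}&\Lambda(c)+\omega_5(c)\sin z-aD_m(y)\big(H(c)+\omega_5(c)\sin z\big).
\end{aligned}
$$
We set
$$
f_m(w;(a,i))=G(w)-M\rho\,a\,u_m+\frac{\mathbf 1\{i=s\}}p\,R_m(w;a).
$$
Averaging over the stationary distribution gives, for every $m$,
$$
F_m(w)=F(w)=G(w)+\Lambda(c)+\omega_5(c)\sin z.\tag{3}
$$

**Lemma B.2.** The following statements hold.

1. $\ell=\mathcal O(\log r)$, $1/p=\mathcal O(r)$ and $C_m=\mathcal O(\tau r)$.
2. The losses have the smoothness, noise and initial gap required in Section B.1.
3. $|\partial_cG+1|\le1/2$ everywhere, and one round moves each of $c$ and $y$ by at most $1$.
4. $\|\nabla F(w)\|\ge1/2$ whenever $z=0$.

*Proof.* (1) Since $h\mu\le1$, we have $\log(1+h\mu)\ge h\mu/2$. Thus $hn_0\le1+2\log(B/\rho)/\mu=\mathcal O(\log r)$, which bounds $\ell$. By concavity, $\log(1+h\kappa)/\kappa\le\log(1+h\mu)/\mu\le h$. Therefore
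$$
\log\frac1p=\frac sK\cdot\frac{\log(1+h\kappa)}\kappa\le\frac{\log(B/\rho)}\mu+\mathcal O(1)=\frac\kappa\mu\log r+\mathcal O(1)=\log r+\mathcal O(1).
$$
The last equality uses $\log r\le\kappa$. Every state has stationary probability at least $(1-\lambda)p/2$, which bounds $C_m$.

(2) Consider the four functions that multiply $\omega_1,\dots,\omega_4$ in $G$. Because $M\rho^2\le b^2$, each has values $\mathcal O(b)$ and gradient $\mathcal O(1)$. The gradient of $V_k$ is $\mu$-Lipschitz, and those of the other two are $\mathcal O(1)$-Lipschitz. These constants do not depend on $b$ or $B$.

On each slab $c\in I_j$ with $j\le4$, the function $R_m$ is constant and only $\omega_j$ is non-zero. So $\nabla f_m$ is $(\mu+\mathcal O(1))$-Lipschitz there, and this is at most $\kappa$ for large $B$. On the other two slabs, the Lipschitz constant is $\mathcal O(\ell/p)=\mathcal O(r\log r)$, which is at most $\kappa$ for small $c_0$. As $\nabla f_m$ is continuous, it is $\kappa$-Lipschitz everywhere.

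The noise is at most $M\rho+\mathcal O(\ell/p)$. Finally, $|\Lambda(c)-c|\le\ell$, so $F\ge-\ell-\mathcal O(1)$, while $F(0)=0$.

(3) The bound on the four functions gives $|\partial_cG+1|=\mathcal O(b)\le1/2$. One round moves $(c,y)$ by $\mathcal O(h\ell/p)=\mathcal O(c_0)\le1$.

(4) Let $z=0$ in (3). On the plateau of $I_5$, $\partial_zF=1$. Elsewhere $\Lambda'=0$, so $\partial_cF=\partial_cG\le-1/2$. ∎

### B.4 The Trajectory

By Lemma B.2(4), the next lemma completes the proof of Theorem 4.2.

**Lemma B.3.** On every possible path of the chains, $z_t=0$ for all $t$.

*Proof.* Write $(\tilde u,\tilde v,\tilde y)=(u,v,y)/\rho$. Say that an iterate *opens cycle $j$* if
$$c\in[j\ell,j\ell+1],\qquad z=0,\qquad\|\tilde u\|_\infty,\|\tilde v\|_\infty\le1,\qquad\|y\|\le4.$$
The point $w_0=0$ opens cycle $0$. Starting from an iterate that opens cycle $j$, we show that $z$ remains zero until the clock first reaches $(j+1)\ell$, and that the iterate at that time opens cycle $j+1$. This suffices, whether or not that time is finite.

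*The clock.* On $I_1\cup\dots\cup I_4$ we have $\nabla R_m=0$. Hence $z$ does not move, and the clock advances by between $h/2$ and $3h/2$ per round. On the plateaus it advances by exactly $h$. It therefore spends at least $n_1$, $6/h$, $1/h$ and $n_1$ rounds on the first four plateaus, respectively.

*The variables $u$ and $v$.* Let $\bar a_m\in[-1,1]$ be the average sign of client $m$ in the current round. As long as $|\tilde u_m|,|\tilde v_m|\le1$, the update outside $I_3$ is
$$
\begin{aligned}
\tilde u_m&\leftarrow\tilde u_m+h(\bar a_m-\tilde u_m)+h\omega_2(c)(\tilde v_m-\tilde u_m),\\
\tilde v_m&\leftarrow\tilde v_m+h\omega_2(c)(\tilde u_m-\tilde v_m).
\end{aligned}\tag{4}
$$
Both right sides are convex combinations of numbers in $[-1,1]$. In $I_3$, the update of $\tilde u_m$ is the same. There, by Lemma B.1(1), $\tilde v_m$ moves only if $|\tilde v_m|<1/2$, and then by $\mathcal O(h)\le1/2$. So the bounds on $\tilde u$ and $\tilde v$ always persist.

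*Erase.* In $I_1$, the norm $\|y\|$ does not increase, because $h\mu\le1$. Each plateau round reduces it by $h\min\{\mu\|y\|,b\}$. At most $4/(bh)$ rounds can reduce it by $hb$. Thus at least $n_0$ rounds multiply it by $1-h\mu\le(1+h\mu)^{-1}$. The phase ends with $\|\tilde y\|\le4/B$.

*Write.* In $I_2$, the variable $y$ does not move. Call client $m$ *steady with sign $a$* if all its samples in this phase have sign $a$. For such a client, (4) multiplies the vector $(\tilde u_m-a,\tilde v_m-a)$ by $I-hW$, where
$$W=\begin{pmatrix}1+\omega_2&-\omega_2\\-\omega_2&\omega_2\end{pmatrix}.$$
The eigenvalues of $W$ lie in $[0,3]$, and in $[1/3,3]$ on the plateau. The final norm of this vector is thus at most $2\sqrt2\,e^{-2}<1/2$. Let $v^\circ$ be the value of $\tilde v$ at the end of the phase. Then $av^\circ_m\ge1/2$ for every client that is steady with sign $a$.

*Encode.* In $I_3$, the update is
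$$(\tilde v,\tilde y)\leftarrow(\tilde v,\tilde y)+h\omega_3(c_t)\nabla Q(\tilde v,\tilde y).$$
The weights $h\omega_3(c_t)$ sum to a number in $[1,9]$. Compare this run with the one that uses the same weights and starts at $(v^\circ,0)$. Since $\|\Phi\|\equiv1$, at a point $(v^\circ,\eta\Phi(v^\circ))$ we have
$$\nabla_vQ=0,\qquad\nabla_yQ=(1+\eta^2)^{-3/2}\Phi(v^\circ).$$
The comparison run therefore ends at $(v^\circ,\eta\Phi(v^\circ))$ for some $\eta\in[1/3,9]$.

As $\nabla Q$ is $\mathcal O(1)$-Lipschitz, the two runs end within $\mathcal O(1/B)\le1/100$ of each other. Hence the phase ends with
$$\rho/4\le\|y\|\le10\rho\le1,\qquad\big\|y/\|y\|-\Phi(v^\circ)\big\|\le1/10.$$

*Amplify.* In $I_4$, the direction of $y$ is fixed and its norm does not decrease. The norm never exceeds $2$, since each increment is at most $hb(2-\|y\|)_+$.

Suppose that it remained below $1$. Each plateau round would then add $h\min\{\mu\|y\|,b\}$, and fewer than $1/(bh)$ rounds could add $hb$. At least $n_0$ rounds would multiply the norm by $1+h\mu$, giving $\|y\|\ge B/4>1$. This is a contradiction. So the phase ends with $1\le\|y\|\le2$, and Lemma B.1(3) gives
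$$
D_m(y)=a,\quad\nabla D_m(y)=0\qquad\text{for every client $m$ that is steady with sign }a.\tag{5}
$$

*Climb.* We show by induction that each round in $I_5$ leaves $y$ and $z$ unchanged and advances the clock by $h$. Assume this for the earlier rounds of the phase.

Count the rounds from the start of the write phase up to and including the current one. At most $n_1+1/h+1$ lie on the plateau of $I_4$. The others lie in two intervals of total length $18$, so there are at most $36/h+2$ of them. The total is at most $s/K$. Thus every sample of the current round comes fewer than $s$ transitions after its client's first sample of the write phase.

Let $(a,i)$ be a current sample of client $m$. If $i<s$, then $R_m$ does not occur in its loss. If $i=s$, the client has not renewed since that first sample, so it is steady with sign $a$. By (5),
$$\nabla R_m(w;a)=\nabla\big(\Lambda(c)-H(c)\big)=0\qquad\text{on }I_5.$$
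Hence no sample contributes a gradient through $R_m$. Since $G=-c+\frac12\|u\|^2$ on $I_5$, the induction step follows.

*Release.* In $I_6$, the variable $z$ does not move. The variable $y$ moves only when $\|y\|\le3$, and then by at most $1$. Thus $\|y\|\le4$ persists. The clock advances by $h$ on the first half of $I_6$ and moves by at most $1$ on the second half. It therefore never returns to $I_5$. If it leaves $I_6$, it lands in $[(j+1)\ell,(j+1)\ell+1]$, and that iterate opens cycle $j+1$. ∎

## C Proof of the Upper Bound

Let $\mathcal H_n$ be generated by the samples of rounds $0,\dots,n-1$, with $\mathcal H_0$ trivial. For a random vector $X$, write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. For a sequence of random vectors, write $[X]^2=\frac1T\sum_{t<T}\mathbb E\|X_t\|^2$.

Let $\zeta_t=g_t-\nabla F(w_t)$. Smoothness and $\gamma\le1/L$ give
$$F(w_{t+1})\le F(w_t)-\frac\gamma2\|\nabla F(w_t)\|^2+\frac\gamma2\|\zeta_t\|^2.$$
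Summing over $t$, as in [1], yields
$$
\mathbb E\|\nabla F(\hat w_T)\|^2\le\frac{2\Delta_0}{\gamma T}+[\zeta]^2.\tag{6}
$$
Since $\|\zeta_t\|\le\sigma$, this shows in particular that $\mathcal E\le\sigma^2$.

For a random map $\phi$, the notation $\mathbb E[\phi\mid\mathcal H_n]$ means the map $w\mapsto\mathbb E[\phi(w)\mid\mathcal H_n]$, computed from the transition kernels with $w$ held fixed. Put
$$\sigma_r=\frac{\sigma}{\sqrt M}+\frac{16r^\kappa\sigma}M.$$

**Lemma C.1.** For each $m$, let $\phi_m:\mathbb R^d\to\mathbb R^d$ be a random map determined by the stream of client $m$. Suppose that it is bounded by $\theta\sigma$ and is $2\theta L$-Lipschitz. Let $0\le n\le t\le n+J$ and $\eta_m=\phi_m-\mathbb E[\phi_m\mid\mathcal H_n]$. Then
$$\Big\|\frac1M\sum_m\eta_m(w_t)\Big\|_{L^2}\le\theta\sigma_r.$$

*Proof.* Condition on $\mathcal H_n$. The remaining parts of the streams are independent. Each $\eta_m$ is $4\theta L$-Lipschitz. At a fixed point, it has mean zero and second moment at most $\theta^2\sigma^2$.

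For $S\subset[M]$, define $w^S$ by running rounds $n,\dots,t-1$ from $w_n$, with the minibatch gradient of each client $m\in S$ replaced by $\nabla F_m$. Then $w^\emptyset=w_t$, and $w^S$ does not depend on the remaining streams of the clients in $S$.

Every update map is $(1+\gamma L)$-Lipschitz, and adding one client to $S$ changes it by at most $\gamma\sigma/M$. Since $(1+\gamma L)^J\le2r^\kappa$,
$$
\|w^S-w^{S\cup\{m\}}\|\le\frac{\gamma\sigma}M\sum_{j<J}(1+\gamma L)^j\le\delta:=\frac{2r^\kappa\sigma}{ML}.\tag{7}
$$
Replacing each $\eta_m(w_t)$ by $X_m:=\eta_m(w^{\{m\}})$ thus changes the average by at most $4\theta L\delta$. Moreover, $\mathbb E\|X_m\|^2\le\theta^2\sigma^2$.

For $m\ne m'$ and $w'=w^{\{m,m'\}}$, we have
$$
\mathbb E\langle X_m,X_{m'}\rangle=\mathbb E\big\langle X_m-\eta_m(w'),\,X_{m'}-\eta_{m'}(w')\big\rangle\le(4\theta L\delta)^2.
$$
Indeed, the two added terms containing $\eta_m(w')$ vanish on integrating over stream $m'$. The third added term, $\langle X_m,\eta_{m'}(w')\rangle$, vanishes on integrating over stream $m$.

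The norm in the statement is therefore at most $\theta\sigma/\sqrt M+8\theta L\delta=\theta\sigma_r$. ∎

**Proof of Theorem 4.3.** Let $q=2A/r\le1/2$. Fix $t$ and put $i=\lfloor t/J\rfloor$. Set $t_j=t-jJ$ for $0\le j\le i$, and $t_{i+1}=0$. Define
$$
\phi^0_m=\frac1K\sum_k\nabla f_m(\cdot;x^m_{Kt+k})-\nabla F_m,\qquad\phi^j_m=\mathbb E[\phi^0_m\mid\mathcal H_{t_j}]\quad(1\le j\le i+1),
$$
and let $\phi^j=\frac1M\sum_m\phi^j_m$. Then $\zeta_t=\phi^0(w_t)$.

For $1\le j\le i$, the conditional law of each sample of round $t$ given $\mathcal H_{t_j}$ is within total variation distance $Ae^{-jJK/\tau}\le Ar^{-j}$ of $\pi_m$. Hence, for $0\le j\le i$, the map $\phi^j_m$ is bounded by $q^j\sigma$ and is $2q^jL$-Lipschitz. The map $\phi^{i+1}=\mathbb E\phi^i$ is bounded by $q^i\sigma$, and it vanishes for stationary streams. Lemma C.1 gives
$$
\|\phi^j(w_{t_j})-\phi^{j+1}(w_{t_j})\|_{L^2}\le q^j\sigma_r\qquad(0\le j\le i).\tag{8}
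$$

The case $j=0$ yields $\|\zeta_t\|_{L^2}\le\sigma_r+q\sigma$ for $t\ge J$. For $t<J$, we have $\|\zeta_t\|\le\sigma$ in general and $\|\zeta_t\|_{L^2}\le\sigma_r$ for stationary streams. With (6), this proves the bound that includes the last term.

Now suppose that $r\ge64A\kappa\log r$. Telescoping gives
$$
\zeta_t=\sum_{j=0}^i\big(\phi^j(w_{t_j})-\phi^{j+1}(w_{t_j})\big)+\sum_{j=1}^i\big(\phi^j(w_{t_{j-1}})-\phi^j(w_{t_j})\big)+\phi^{i+1}(w_{t_i}).
$$
By (8) and the Lipschitz bounds,
$$
\|\zeta_t\|_{L^2}\le2\sigma_r+2\gamma L\sum_{k=1}^{t}q^{\lceil k/J\rceil}\|g_{t-k}\|_{L^2}+q^{\lfloor t/J\rfloor}\sigma.
$$
We have $\sum_{k\ge1}q^{\lceil k/J\rceil}\le2qJ$. Young's convolution inequality therefore yields
$$
[\zeta]\le2\sigma_r+4q\gamma LJ\,[g]+\sigma\sqrt{2J/T},\tag{9}
$$
where the last term is absent for stationary streams.

Since $\gamma L\le\log(1+\gamma L)/\log2$, we have $\gamma LJ\le1+\kappa\log r/\log2\le2\kappa\log r$. Hence $4q\gamma LJ\le1/4$. By (6), $[g]\le\sqrt{2\Delta_0/(\gamma T)}+2[\zeta]$. Substituting in (9) and rearranging gives
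$$[\zeta]\le4\sigma_r+\tfrac12\sqrt{2\Delta_0/(\gamma T)}+2\sigma\sqrt{2J/T}.$$
A final application of (6) completes the proof. ∎

**Proposition C.2.** Let $A=1$, $\kappa\ge2$ and $M\ge4$. Every instance of dimension $d$ satisfies
$$\limsup_{T\to\infty}\mathbb E\|\nabla F(\hat w_T)\|^2=\mathcal O(\sigma^2d\kappa\log M/M).$$

*Proof.* Use the notation above with $r=M$, $t\ge J$ and $n=t-J$. By (7), $w_t$ lies in the ball of radius $2M^\kappa\sigma/L$ around the $\mathcal H_n$-measurable point $w^{[M]}$. This ball has a $\sigma/(LM)$-net $\mathcal N$ with $\log|\mathcal N|=\mathcal O(d\kappa\log M)$.

Given $\mathcal H_n$, the value of $\phi^0-\phi^1$ at a net point is an average of $M$ independent centered vectors of norm at most $2\sigma$. The bounded differences inequality and a union bound give
$$\mathbb E\max_{\mathcal N}\|\phi^0-\phi^1\|^2=\mathcal O\big(\sigma^2\log(2|\mathcal N|)/M\big).$$
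The discretization error and $\|\phi^1\|$ are both $\mathcal O(\sigma/M)$. Now apply (6). ∎

## D Proofs of the Corollaries

**Lemma D.1.** $\mathcal E\ge e^{-2/\kappa}\sigma^2/M$.

*Proof.* Run the chain of Section B.1 in stationarity, with $d=1$, $w_0=0$ and $f_m(w;(a,i))=\frac L2w^2-\sigma aw$. Signs at distance $n$ have correlation $e^{-n/\tau}$. Unrolling the recursion gives
$$\lim_{t\to\infty}\mathbb E|F'(w_t)|^2=\frac{\sigma^2}M\,\mathbb E\,e^{-|N-N'|/\tau}.$$
Here $N$ and $N'$ are independent, and each takes the value $n\ge0$ with probability $\frac{\gamma L}K(1-\gamma L)^{\lfloor n/K\rfloor}$. We have $\mathbb EN\le K/(\gamma L)\le\tau/\kappa$, so the claim follows from Jensen's inequality. ∎

**Proof of Corollary 4.4.** Let $r_-=c_0\kappa/(3\log\kappa)$. Let $r_+$ be a large enough constant multiple of $\kappa\log\kappa$ that $r_+\ge64\kappa\log r_+$.

(a) The lower bound is Theorem 4.2 with $r=3M^{1/\kappa}\le3r_-$. For the upper bound, take $r=M^{1/(\kappa+1)}$. If $r\ge4$, Theorem 4.3 gives $\mathcal E=\mathcal O(\sigma^2/r^2)$. If $r<4$, the same follows from $\mathcal E\le\sigma^2$. Finally, $M\le\kappa^\kappa$ gives $M^{1/\kappa}\le2r$.

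(b) The upper bound is Theorem 4.3 with $r=r_+$. The term $1/M$ in the lower bound comes from Lemma D.1. For the other term, take $r=r_-/2$. If $M>r^{2\kappa}$, that term is smaller than $1/M$. Otherwise Theorem 4.2 gives it, because $Mr^{-\kappa}\ge2^\kappa\ge r\log r$.

For the last claim, the upper bound in (b) holds for every $M$. Together with $\mathcal E\le\sigma^2$, it gives
$$M\mathcal E/\sigma^2=\mathcal O\big(1+\min\{M,r_+^{2\kappa}/M\}\big)=\mathcal O(r_+^\kappa).$$
At $M=\lfloor r_-^\kappa\rfloor$, part (a) gives $M\mathcal E/\sigma^2=\Omega(r_-^\kappa/\kappa^2)$. ∎

**Proof of Corollary 4.5.** For large $C$, the hypotheses force $M$ to be large. Put $\kappa_*=\log M/\log\log M$. Note that increasing $\tau$ enlarges the class of instances.

*Upper bound.* Take $\gamma=1/L$ and $K=\lceil4\tau/\kappa_*\rceil$, and increase $\tau$ until $\kappa=\kappa_*/4$. Then $r_+\le\log^2M$, so $r_+^{2\kappa}\le M$. Theorem 4.3 bounds the error by $\mathcal O(L\Delta/T+\sigma^2/M)$. Hence $T=\mathcal O(L\Delta/\epsilon^2)$ suffices.

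*Lower bound.* Let $(K,T,\gamma)$ succeed on every instance, and suppose that $\kappa\ge2\kappa_*$. Decrease $\tau$ until $\kappa=2\kappa_*$, and take $r=\sqrt{\log M}$, so that $r^\kappa=M$. Theorem 4.2 applies with accuracy $2\epsilon$. It gives an instance with $\Delta_0=\mathcal O(\epsilon^2\log M/L)\le\Delta$ on which the method fails. Therefore $\kappa<2\kappa_*$. Since $\log(1+\gamma L)\ge\gamma L/2$, it follows that
$$\frac K{\gamma L}\ge\max\Big\{1,\frac{\tau}{4\kappa_*}\Big\}.$$

Next, consider a noiseless one-dimensional problem with $w_0=0$. Let $F'=-2\epsilon$ up to the point $\Delta/(4\epsilon)$, and let $F'$ then rise with slope $L$ until it reaches zero. The initial gap is $\Delta/2+2\epsilon^2/L\le\Delta$. Moreover, $|F'(w_t)|=2\epsilon$ for all $t\le\Delta/(8\gamma\epsilon^2)$. Hence $T\ge\Delta/(8\gamma\epsilon^2)$, and
$$KT\ge\frac{L\Delta}{8\epsilon^2}\max\Big\{1,\frac\tau{4\kappa_*}\Big\}.\qquad∎$$

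## E Limitations

**Algorithms:** The lower bound concerns Minibatch SGD with a constant step size, and the local methods of [1] where they coincide with it. It is not a lower bound for all federated algorithms.

**Instances:** The construction is a worst case and depends on $M$, $K$ and $\gamma$. Its clients have the same kernel and objective, but different sample losses. We do not claim that the effect occurs on typical data.

**Tightness:** Corollary 4.5 is tight up to absolute constants. The thresholds in Corollary 4.4 are determined up to a factor $(\log\kappa)^{\mathcal O(\kappa)}$.
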